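# Which Causal Assumptions Make Ranking Fairness Measurable from Proxies? A Complete Criterion for Three or More Groups and Fine-Grained Features

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An auditor of a ranking system often holds two unlinked datasets. One pairs a sensitive attribute with proxy features, and the other pairs the same features with ranking scores. Standard methods recover fairness metrics under one of two conditional independence assumptions. We ask which other causal assumptions suffice.

We consider all causal graphs, with arbitrary hidden confounding, in which the score causes no other variable. For $k\ge3$ groups, we give a polynomial-time criterion that is necessary and sufficient for generic identification of the joint law of attribute and score. The features must be finite-valued with at least $k$ values each. A certain set of $h$ features, confounded with the score, must also be fine-grained; more than $2h$ values each suffice. The criterion shows that the two standard strategies and one more, an instrument that becomes valid after reweighting, cover every identifiable graph.

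For two groups, the same criterion is complete outside one explicit class of graphs. Inside that class, deciding identifiability is #P-hard, even for fine-grained features.

## 1 INTRODUCTION

**Motivation.** Group fairness metrics for rankings depend on attributes, such as race, that the ranking platform may never record. Auditors therefore work with names, locations or predicted labels. Ghazimatin et al. [7] studied when this can succeed for an attribute $A$, a proxy label $\hat A$ and a score $S$. They went through six causal graphs on these three variables and found two nontrivial feasible cases:

- **Assumption I:** $\hat A\perp S\mid A$. The proxy is an instrument for the attribute.
- **Assumption II:** $A\perp S\mid\hat A$. The proxy screens the attribute off from the score.

Conditional versions of these assumptions underlie two main approaches to estimating racial disparities: instrumental regression on surnames [12], and weighting by predicted group probabilities [2].

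Real audits involve many features, several groups and hidden common causes. If neither assumption is credible, the auditor needs to know whether some other argument could work, or whether the data cannot answer the question.

**Approach.** We carry out the classification for graphs of any size. The difficult direction is impossibility. The usual method is to exhibit two models that produce the same data, but such a pair exists even under Assumption I, when the proxy happens to be uninformative. We must instead start from almost any model and change its fairness while preserving both datasets exactly, together with all constraints imposed by the hidden variables.

**Contributions.** Throughout, the score has no children, the features are finite-valued, and identification is generic.

- We give a polynomial-time graphical criterion for measurability. When it holds and each feature has at least $k$ values, one set of real-valued labels corrects all the metrics of [7].
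- We prove the converse for fine-grained features and $k\ge3$. It also holds for $k=2$ outside an explicit exceptional class, and in particular whenever $A$ has no hidden parent or may affect $S$ directly.
- We show that the exception is unavoidable. For two groups, the graph alone does not determine measurability, however fine the features are, and the decision problem is #P-hard.

## 2 PROBLEM SETUP AND FAIRNESS METRICS

An individual has an attribute $A\in[k]$ with $k\ge2$, a score $S\in\mathbb R$, and a collection $Z$ of *features*, which includes any proxy labels. Feature $v$ takes $r_v\ge2$ values. Write $V=Z\cup\{A\}$, let $x=(a,z)$ denote a value of $V$, and let $Q$ be the joint law. The auditor knows the two marginals

$$P=Q(A,Z)\qquad\text{and}\qquad Q(Z,S).$$

**Causal assumptions.** The auditor also assumes a directed acyclic graph $G$ on $V\cup\{S\}$ and any number of hidden vertices. The score has no children. As is standard [4], hidden vertices have no parents. We write $u\leftrightarrow v$ when $u$ and $v$ share a hidden parent.

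A *model* consists of:

- independent finite-valued hidden variables $U$, with no bound on their numbers of states;
- for each $v\in V$, a strictly positive mechanism $K_v$, its conditional law given its observed and hidden parents;
- an atomless mechanism $K_S$ for the score.

A model is *overlapping* if all the conditional laws in $K_S$ are bounded below by one nonzero measure $\nu$. Scores with additive Gaussian noise are an example.

**Measurability.** A statement holds for *generic* $P$ if it holds whenever $f(P)\ne0$, for some polynomial $f$ that does not vanish on all models. Once the hidden state spaces are large enough, almost every choice of parameters gives a generic $P$.

We call fairness *measurable* if, for generic $P$, any two models with the same $P$ and the same $Q(Z,S)$ have the same $Q(A,S)$.

**Fairness metrics.** A ranking sorts $n\ge2$ independent individuals by decreasing score. For groups $a\neq a'$ and normalized attention weights $\gamma_1>\dots>\gamma_n>0$, the metrics considered in [7] are

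$$
\begin{aligned}
DP&=2\,\mathbb P(S_i>S_j\mid A_i=a,A_j=a')-1,\\
Exp&=\sum_j\gamma_j\big(\mathbb P(A_i=a\mid \mathrm{rank}_i=j)-\mathbb P(A_i=a'\mid \mathrm{rank}_i=j)\big),\\
rND&=\sum_j\gamma_j\big|\mathbb P(A_i=a\mid \mathrm{rank}_i\le j)-\mathbb P(A_i=a)\big|.
\end{aligned}
$$

All three are functions of $Q(A,S)$, and they vanish when $S\perp A$.

## 3 EVALUATING FAIRNESS IN GENERAL CAUSAL GRAPHS

### 3.1 Feasibility of Fairness Measurement

All vertex sets below are subsets of $V\cup\{S\}$.

- A set is *connected* if the edges $\leftrightarrow$ inside it connect it. The *districts* of $R$ are its maximal connected subsets.
- $\bar R$ is $R$ together with its observed parents. We say $R$ *touches* $A$ if $A\in\bar R$.
- $\mathrm{an}_R(J)$ consists of $J$ and all vertices with a directed path to $J$ inside $R$.
- $J$ is *linked* if some connected $C\supseteq J$ satisfies $\mathrm{an}_C(J)=C$.

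**Table 1: The vertex sets used in the criterion.**

| Set | Definition |
|---|---|
| $N$ | $A$, $S$ and their observed ancestors |
| $D$ | the district of $N$ that contains $S$ |
| $B$ | $\bar D$ |
| $F$ | the union of the other districts of $N$ that touch $A$ |
| $O$ | $N\setminus(D\cup F)$ |
| $M$ | the vertices outside $N$ that are children of $A$ or share a hidden parent with a vertex of $F$ |
| $H$ | the features in $D$ that have no child in $D$ |

The criterion consists of three alternatives.

- **(C1) Screening:** $A\notin B$.
- **(C2) An instrument among the ancestors:** $\bar F\setminus B$ contains a feature.
- **(C3) An instrument elsewhere, possibly after reweighting:** $D\cup\{v\}$ is not linked for some $v\in M$.

We call the features *fine-grained* if

$$\prod_{v\in H}\Big(1-\frac1{r_v}\Big)>\frac12.\tag{1}$$

This holds if $r_v>2|H|$ for all $v\in H$. It is automatic when $H$ is empty.

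We call $G$ *exceptional* if $A\in D$, and $A$ has a child in $N$ but none in $D$. A graph is not exceptional if $A$ has no hidden parent, or if $A\to S$ is an edge.

**Theorem 3.1.** *Suppose every feature has at least $k$ values. Conditions (C1)–(C3) can be checked in time polynomial in the size of $G$, and the following hold.*

*(a) If one of them holds, fairness is measurable. For generic $P$ there are real functions $b_1,\dots,b_k$, determined by $G$ and $P$, such that every model with this $P$ satisfies*

$$\mathbb E[b_a(Z)\mid S]=\mathbb P(A=a\mid S).\tag{2}$$

*(b) Suppose none of them holds, the features are fine-grained, and either $k\ge3$ or $G$ is not exceptional. Then fairness is not measurable.*

*More precisely, take any overlapping model with generic $P$. Let $\chi\in\mathbb R^k$ have sum zero, and let $\sigma$ be a signed measure of total mass zero with $|\sigma|\le\nu$. For all small $|t|$ there is a model $Q'$ with the same $P$ and the same $Q(Z,S)$ such that*

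$$Q'(A=a,S\in ds)=Q(A=a,S\in ds)+t\,\chi(a)\,\sigma(ds).\tag{3}$$

Parts (a) and (b) are proved in Appendices B and C. The ambiguity in (b) affects the metrics themselves.

**Corollary 3.2.** *In case (b), take any overlapping model with generic $P$ and any two groups. The data are also compatible with strictly larger and with strictly smaller values of $DP$ and $Exp$. If $S\perp A$, they are compatible with a bias in favor of either group, with $rND>0$.*

*Proof.* Let $\chi=e_a-e_{a'}$. Let $\sigma$ equal $\nu$ above a median of $\nu$ and $-\nu$ below it. Write $\Phi$ for the distribution function of $S$, which (3) preserves, and $\Phi_a$ for that of group $a$. Each of these laws is bounded below by $\nu$. Hence $\int g(\Phi)\,d\sigma>0$ for every strictly increasing $g$ on $[0,1]$, and likewise for $\Phi_a$.

The metric $DP$ is an antisymmetric bilinear form in the two group laws, so it changes by

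$$2t\int\Big(\frac{\Phi_{a'}}{P(A=a)}+\frac{\Phi_a}{P(A=a')}\Big)d\sigma .$$

For $j<n$, the share of group $a$ in the top $j$ is $\int g_j(\Phi(s))\,Q(a,ds)$ with $g_j$ strictly increasing. This share moves with the sign of $t$, and that of $a'$ moves the opposite way. Summation by parts gives the claim for $Exp$. If $S\perp A$, the shares start at their population values, so $rND$ becomes positive. □

### 3.2 Correcting the Measurements

In case (a), let $\mathcal E$ be any event determined by the ranks. By (2) and independence, for $i\ne j$,

$$\mathbb E[b_a(Z_i)\mathbb 1_{\mathcal E}]=\mathbb P(A_i=a,\mathcal E),\qquad 
\mathbb E[b_a(Z_i)b_{a'}(Z_j)\mathbb 1_{\mathcal E}]=\mathbb P(A_i=a,A_j=a',\mathcal E).$$

Replacing each unknown group indicator by $b_a(Z_i)$ thus recovers every probability in the pairwise and listwise metrics of [7]. The labels may be negative. Only the ranking is needed, not the numerical scores.

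Metrics of the equal opportunity type also involve a set $T$ of features, such as a ground-truth label. Redefine $N$ to include $T$ and its observed ancestors, and recompute Table 1. Under the same conditions on $k$, the features and the graph, the law of $(A,T,S)$ is generically determined exactly when one of (C1)–(C3) holds (Appendix C.3).

### 3.3 The Exceptional Graphs with Two Groups

**Theorem 3.3.** *Let $k=2$.*

*(a) Some exceptional graph satisfies none of (C1)–(C3), yet fairness is measurable in it for all values of the $r_v$.*

*(b) In some fixed exceptional graph, both measurability and its failure occur with all $r_v$ arbitrarily large.*

*(c) Deciding measurability from $G$ and the $r_v$, written in binary, is #P-hard under polynomial-time Turing reductions. This remains true for inputs that satisfy (1).*

The proof is in Appendix D.

## 4 EXAMPLES AND INSIGHTS

In this section every feature has at least $k$ values.

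**Without hidden variables, the Markov blanket decides.** Here $D=\{S\}$, $H$ is empty, and $G$ is not exceptional. Fairness fails to be measurable exactly when $A$ and all features in its Markov blanket are parents of $S$. On three vertices, Assumption I of [7] is an instance of (C3), and Assumption II is an instance of (C1).

**Fairness can be measurable when both standard assumptions fail.** Consider the following graph, with a separate hidden variable for each edge $\leftrightarrow$:

$$A\to S,\qquad A\to\hat A,\qquad X\to W\to\hat A,\qquad S\leftrightarrow X\leftrightarrow\hat A .$$

For instance, $\hat A$ could be inferred from a photograph whose quality $W$ depends on the device $X$.

Nothing screens $A$ off from $S$. Both $\hat A$ and $X$ are d-connected to $S$ given any set of the other observed variables. Separating $W$ from $S$ requires conditioning on $X$ and not on $\hat A$, and then $W$ carries no information about $A$. So no feature is an ordinary conditional instrument.

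However, $\{S,\hat A\}$ is not linked, so (C3) holds. Explicitly,

$$\sum_x\frac{Q(x,w,\hat a,S\le s)}{P(w\mid x)}=\sum_a Q(a,S\le s)\sum_xP(x)P(\hat a\mid a,x,w).$$

For fixed $w$, this linear system generically determines $Q(a,S\le s)$. Reweighting has turned the proxy into an instrument.

**One more edge can rule out every method.** Add $X\to\hat A$ to this graph. The set $\{S,X,\hat A\}$ now shows that $\{S,\hat A\}$ is linked. Since $H$ is empty and the graph is not exceptional, Theorem 3.1(b) applies for every $k$.

## 5 RELATED WORK

**Fairness measurement from proxies.** Chen et al. [2] and Awasthi et al. [1] analyze the bias of proxy-based estimates. Kallus et al. [8] derive sharp bounds from two datasets without causal assumptions. Their problem is closely related to that of Cross and Manski [3], who also study exclusion restrictions. Ghazimatin et al. [7] and McCartan et al. [12] obtain point identification from particular independence assumptions. To our knowledge, no earlier work characterizes the hidden-variable graphs that permit it.

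**Causal identification.** The factors in Appendix A are due to Tian and Pearl [18]. Our pruning procedure is the one underlying the ID algorithm [15] and nested Markov models [14]. Independences that appear after an intervention are called dormant in [16].

Identification by inverting a proxy matrix appears in [10, 13]. Lee and Bareinboim [11] combine such inversions with district factorizations, and theirs is the closest work to Theorem 3.1(a). Our main contributions are the explicit criterion and its converse.

**Constructions with hidden variables.** Evans [5, 6] uses perturbations and parity constructions along connected sets to compute model dimensions and to realize particular dependences. Lemmas A.1 and A.2 adapt these ideas to exact perturbations of an arbitrary positive model. Karvanen [9] extends pairs of nonidentifiable models to larger graphs while preserving faithfulness. Such pairs do not settle generic identification.

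## 6 CONCLUSIONS AND FUTURE WORK

Under the hypotheses of Theorem 3.1, screening and instruments, the latter possibly after reweighting, cover every causal graph in which ranking fairness can be measured from proxies. In all other graphs the auditor needs linked data, assumptions beyond the graph, or bounds. Two groups admit further identifiable graphs, and recognizing the identifiable cases is hard.

We have not characterized features that violate our size conditions, continuous features, or scores that influence the proxies. Also, (3) shows that an ambiguity exists but does not give its size. Sharp bounds under a given graph are a natural next step.

## APPENDIX

## A Preliminaries

**Generic statements.** Suppose polynomials $f$ and $g$ are each nonzero at some model. Pad the hidden state spaces of these two models to a common size, and join their parameters by a segment. Along the segment, $f$ and $g$ are nonzero univariate polynomials, so $fg$ is nonzero at some model. Hence finitely many generic statements hold together generically.

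By taking a minor, a matrix of rational functions of $P$ generically has its maximal rank. Note also that the condition $f(P)\neq0$ survives small changes of the model.

**Factors.** For a vertex set $R$, put

$$Q[R]=\mathbb E_U\prod_{v\in R}K_v .$$

This is a function of $x_{\bar R\cap V}$, and also a measure in $s$ when $S\in R$. Call $R'\subseteq R$ *ancestral in $R$* if $\mathrm{an}_R(R')=R'$. Call a set *reachable* if it arises from $V\cup\{S\}$ by repeatedly passing to an ancestral subset or a union of districts. We use three standard facts [18].

- **(F1)** $Q[R]$ is the product of $Q[E]$ over the districts $E$ of $R$.
- **(F2)** If $R'$ is ancestral in $R$, then $Q[R']$ is obtained from $Q[R]$ by summing out $R\setminus R'$.
- **(F3)** If $R$ is reachable and $S\notin R$, then $Q[R]$ is a positive rational function of $P$.

Fact (F1) follows from independence of the hidden variables, and (F2) from summing in reverse topological order. For (F3), delete $S$ from every set in the sequence leading to $R$, so that it starts at $Q[V]=P$. Then use (F2) and the identity $Q[E]=\prod_{v\in E}Q[R_{\le v}]/Q[R_{<v}]$, valid for a district $E$ of a topologically ordered set $R$.

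**Perturbations.** A *null mechanism* $\Delta_v$ has the same arguments as $K_v$ but sums to zero over $x_v$. For $v=S$, it is $\sigma$ times a real function of the parents of $S$. In that case the model is overlapping and $\sigma$ is as in Theorem 3.1(b).

**Lemma A.1.** *Let $J_1,\dots,J_m$ be linked sets with a common vertex, and let $\Delta_v^j$, $v\in J_j$, be null mechanisms. For all small $t_1,\dots,t_m$, some model has the law*

$$Q+\sum_jt_j\,\mathbb E_U\Big[\prod_{v\in J_j}\Delta^j_v\prod_{v\notin J_j}K_v\Big].$$

*Proof.* We first reduce to connected sets. Let $C$ witness that $J=J_j$ is linked. If $J\ne C$, some $u\in C\setminus J$ is a parent of some $v\in J$. For each value $i$ of $u$, choose a value $i'\ne i$. Then

$$K_u(x_u\mid\cdot)\,\Delta_v=\sum_i\Big\{K_u(i\mid\cdot)\big(\mathbb 1[x_u=i]-\mathbb 1[x_u=i']\big)\Big\}\Big\{\mathbb 1[x_u=i]\,\Delta_v\Big\}.$$

The braces are null mechanisms for $u$ and $v$. So the term for $J$ is a sum of terms for $J\cup\{u\}$. Repeating this, we may assume that every $J_j$ is connected.

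Choose a spanning tree of each $J_j$. For each tree edge $e$, append an independent uniform sign $\xi_{j,e}$ to a hidden parent shared by its endpoints. Choose small numbers $t_{j,v}$ with $\prod_{v\in J_j}t_{j,v}=t_j$, and set

$$K_v'=K_v+\sum_{j:\,v\in J_j}t_{j,v}\,\Delta_v^j\prod_{e\ni v}\xi_{j,e}.$$

By positivity and overlap, these are valid mechanisms.

Expand $\prod_vK'_v$. In each term, every vertex selects either $K_v$ or an index $j$. The average over the signs vanishes if exactly one endpoint of some edge of the $j$th tree selects $j$. So in a surviving term, each $j$ is selected by all of $J_j$ or by no vertex. Because the sets have a common vertex, at most one index is selected. The surviving terms are those in the statement. □

A *contrast* on a connected set $C$ is a function $\tau$ of $x_{\bar C\cap V}$ that sums to zero over $x_v$ for each $v\in C\cap V$ with no child in $C$.

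**Lemma A.2.** *Every contrast on $C$, multiplied by $\sigma$ if $S\in C$, is a linear combination of products $\prod_{v\in C}\Delta_v$ of null mechanisms that ignore the hidden variables.*

*If $S\notin C$, then for every small contrast $\tau$ some model has factor $Q[C]+\tau$ on $C$ and unchanged factors on all sets disjoint from $C$.*

*Proof.* Choose values $x_v^*\ne x_v^\circ$ and put $e_v=\mathbb 1[x_v=x^*_v]-\mathbb 1[x_v=x_v^\circ]$, with $e_S=\sigma$. Let $\Delta_v$ be $e_v$ times the indicator that all observed parents of $v$ agree with $x^*$. The product over $C$ has a factor $e_v$ for each $v\in C$ without a child in $C$. It has a factor $\mathbb 1[x_u=x_u^*]$ for every other $u\in\bar C$. Such products span the contrasts.

For the second claim, apply the construction of Lemma A.1 with every $J_j=C$. It changes only mechanisms in $C$, and the same expansion computes the new factor on $C$. □

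## B Proof of Theorem 3.1(a)

**Lemma B.1.** *Let $E\subseteq V$ be reachable, and let $Y$ be a feature. Suppose $A,Y\in\bar E_0$ for a district $E_0$ of $E$. Generically, for each value of the other variables, the $k\times r_Y$ matrix $Q[E](a,y)$ has rank $k$.*

*Proof.* By (F3), one example for each value $x^*$ of the other variables suffices. Start from uniform mechanisms. Since $r_Y\ge k$, there is a matrix $\Theta(a,y)$ of rank $k-1$ with zero row and column sums. Using Lemma A.2, add the contrast $t\,\Theta\prod_{v\in E_0\setminus\{A,Y\}}e_v$ to $Q[E_0]$. At $x^*$ the matrix becomes a positive multiple of $c\mathbf 1\mathbf 1^\top+t\Theta$ with $c>0$, which has rank $k$. □

Call a quantity *recoverable* if each of its values is a linear combination of the measures $Q(Z=z,S\in\cdot)$, with coefficients that depend only on $P$.

It suffices to recover $Q[D]$. Then $Q[N]=Q[D]Q[N\setminus D]$ is recoverable by (F3), and hence so is $Q(A=a,S\in\cdot)$. Its coefficients are the labels $b_a(z)$ in (2). Note that $\sum_aQ[N]$ is recoverable, being a marginal of $Q(Z,S)$.

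**Case (C1).** The factor $Q[D]$ does not depend on $a$, so $Q[D]=\sum_aQ[N]\big/\sum_aQ[N\setminus D]$.

**Case (C2).** Let $Y$ be a feature in $\bar F\setminus B$. The factor $Q[O]$ does not depend on $a$, so $\sum_aQ[D]Q[F]$ is recoverable. The factor $Q[D]$ does not depend on $y$. Lemma B.1 lets us solve for it.

**Testing (C3).** Fix $v\in M$ and let $R_0=V\cup\{S\}$. Let $C_i$ be the district of $R_i$ that contains $S$. If $v\notin C_i$, stop. Otherwise put

$$R_{i+1}=\mathrm{an}_{C_i}(D\cup\{v\}).$$

If $R_{i+1}=R_i$, this set witnesses that $D\cup\{v\}$ is linked. Conversely, by induction, any witness lies in every $C_i$. So the procedure stops exactly when $D\cup\{v\}$ is not linked. It stops or stabilizes within $|V|+1$ rounds, which proves the claim about running time.

**Case (C3).** We may assume that (C1) and (C2) fail, so $A\in B$ and $\bar F\subseteq B$. Run the procedure with a vertex $v$ for which it stops.

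Every vertex of $F$ is a parent of a vertex of $D$. So a district of $F$ that lies in $C_i$ also lies in $R_{i+1}$. By induction, each district of $F$ is contained in $R_i$ or disjoint from it.

Call a district of $R_i$ *new* if it differs from $C_i$, touches $A$, and is not a district of $F$. In the last round, the district containing $v$ is new. This is clear if $v$ is a child of $A$. Otherwise $v$ is joined by $\leftrightarrow$ to a district of $F$, which stays in the district of $v$ in every round.

For $R\supseteq D$ define

$$\Psi(R)=\sum_aQ[F\setminus R]\,Q[R].$$

The quantity $\Psi(R_0)$ is recoverable. Two steps preserve this property.

1. Suppose $R'\supseteq D$ is ancestral in $R$. Then $R\setminus R'$ is disjoint from $B$, and hence from $\bar F\cup\{A\}$. By (F2), summing $\Psi(R)$ over $x_{R\setminus R'}$ gives $\Psi(R')$.
2. Suppose $R_i$ has no new district. Then each district other than $C_i$ is a district of $F$ or does not touch $A$. Dividing $\Psi(R_i)$ by the factors of the latter districts gives $\Psi(C_i)$.

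Hence $\Psi(R)$ is recoverable for the first $R=R_i$ that has a new district $E$.

We claim $E\not\subseteq N$. Otherwise $E$, being connected, disjoint from $D$ and touching $A$, would lie in a district of $F$. That district would be contained in $R$ and so equal $E$, a contradiction.

Let $Y$ be the last vertex of $E\setminus N$ in a topological order, and let $R'=\mathrm{an}_R(D\cup E)$. By step 1, the quantity

$$\Psi(R')=\sum_aQ[E]\cdot Q[F\setminus R']\,Q[R'\setminus E]$$

is recoverable. Every proper descendant of $Y$ lies outside $N$ and comes after $Y$, so none lies in $D\cup E$. Thus $Y$ has no child in $R'$. Also $Y\notin\bar F$. Therefore only $Q[E]$ depends on $y$, and Lemma B.1 recovers $Q[R'\setminus E]$.

Finally, $(R'\setminus E)\cap N$ is ancestral in $R'\setminus E$ and has $D$ as a district. Facts (F1)–(F3) recover $Q[D]$. □

## C Proof of Theorem 3.1(b)

Throughout this appendix, $A\in B$, $\bar F\subseteq B$, and $D\cup\{v\}$ is linked for every $v\in M$. Taking unions of witnesses shows that $D\cup M'$ is linked for every $M'\subseteq M$.

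Call a contrast $q$ on $D$ *invisible* if $\sum_a q\,Q[F]=0$. Its *effect* is the vector

$$\chi_q(a)=\sum_{x_{N\cap Z}}q\,Q[F]\,Q[O].$$

The effect has sum zero, because $Q[O]$ does not depend on $a$.

### C.1 Extending a perturbation to the whole graph

**Lemma C.1.** *Let $q$ be invisible and the model overlapping. For small $|t|$, some model $Q'$ has the same $P$ and $Q(Z,S)$ and satisfies $Q'[N]=Q[N]+t\,\sigma\,q\,Q[F]\,Q[O]$.*

*Proof.* Put $R=V\setminus(D\cup F)$. Since $A\in D\cup F$, this set consists of features. Define

$$\delta=q\cdot Q[F]\cdot Q[R]\big|_{a=1}.$$

We show that $Q+t\sigma\delta$ is the law of a model.

Replace each hidden variable by a pair of independent copies, with all mechanisms reading the first copy. For $v\in M$, let $K_v^\circ$ be $K_v$ with two changes. It is evaluated at $a=1$, and it reads the second copy of every hidden parent that has a child in $F$.

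No vertex of $R\setminus M$ is a child of $A$ or shares a hidden parent with $F$. For vertices in $O$ this follows from the definition of $F$, and for the others from the definition of $M$. Consequently,

$$Q[F]\cdot Q[R]\big|_{a=1}=\mathbb E_U\Big[\prod_{v\in M}K_v^\circ\prod_{v\in V\setminus(D\cup M)}K_v\Big].$$

Write $K_v^\circ=K_v+\Delta_v$, where $\Delta_v$ is null, and expand. Expand $\sigma q$ by Lemma A.2. This expresses $\sigma\delta$ as a sum of terms of the form in Lemma A.1, on sets $D\cup M'$ with $M'\subseteq M$. These sets are linked and contain $S$. So $Q'=Q+t\sigma\delta$ comes from a model.

The marginal $P$ is unchanged because $\sigma$ has mass zero. The marginal $Q(Z,S)$ is unchanged because $\sum_a\delta=0$. Finally, $O=R\cap N$ is ancestral in $R$. So summing $\delta$ over $x_{V\setminus N}$ gives $q\,Q[F]\,Q[O]$. □

### C.2 Invisible contrasts have every effect

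**Lemma C.2.** *For generic $P$, every $\chi\in\mathbb R^k$ with sum zero is the effect of an invisible contrast.*

*Proof.* Fix a set $I$ of three groups if $G$ is exceptional, and of two groups otherwise. It suffices to obtain all zero-sum vectors supported on $I$.

**Step 1: a nonzero invisible contrast exists.** Fix a *slice*, meaning a value $x^*$ for each feature in $B\setminus H$. We consider functions $q$ that vanish off the slice and for $a\notin I$. We write them as $q_a(x_H)$, $a\in I$. On the slice put

$$w_a(x_H)=Q[F],\qquad \omega(x_H)=\sum_{x_{N\setminus B}}Q[O].$$

The first is well defined because $\bar F\subseteq B$. Invisibility and the effect become

$$\sum_{a\in I}q_aw_a=0,\qquad \chi_q(a)=\sum_{x_H}q_a\,w_a\,\omega.\tag{4}$$

Let $\mathcal H$ be the space of functions of $x_H$ that sum to zero in each coordinate. Its dimension is $\prod_{v\in H}(r_v-1)$. The function $q$ is a contrast exactly when every $q_a\in\mathcal H$ and, if $A$ is a vertex of $D$ without a child in $D$, also $\sum_aq_a=0$.

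Suppose this last constraint is absent, or $G$ is exceptional. Then the contrasts under consideration form a space of dimension $2\dim\mathcal H$. By (1), this exceeds the number $\prod_{v\in H}r_v$ of invisibility equations.

In the remaining case, $A\in D$ has no child in $N$. Then $F$ is empty and $w_a=1$, so every contrast is invisible. In all cases there is a nonzero invisible $q$.

**Step 2: generically, some effect is nonzero.** Let $\Gamma(P)$ be the space of effects of these invisible contrasts. Its dimension is the difference of the ranks of two matrices that are rational in $P$, so it is generically constant. It therefore suffices to start from a generic model and find an arbitrarily close one with $\Gamma\ne0$.

Fix a nonzero invisible $q$. We use three kinds of small changes.

*(i) A district $E$ of $F$ with $A\notin E$.* The slice fixes every vertex of $E$. For any function $\phi(a,x_{H\cap\bar E})$, the product $\phi\prod_{v\in E}e_v$ is a contrast on $E$ that equals $\phi$ on the slice. By Lemma A.2, we can multiply $Q[E]$ on the slice by any function $\lambda_E(x_{H\cap\bar E})$ close to 1. These multipliers span all functions of $x_{H\cap\bar E}$.

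*(ii) A district $E$ of $F$ with $A\in E$.* Using $\phi\prod_{v\in E\setminus\{A\}}e_v$, we can make any small change to $Q[E]$ on the slice that preserves its sum over $a$. On the slice, put

$$\pi(x_{H\cap\bar E})=\frac{Q[E]|_{a=1}}{\sum_aQ[E]}.$$

The values of $\pi$ can be varied independently, so $\pi$ is generically injective. We include this in our choice of starting model.

Let $\mu_1=1+\varepsilon$ and $\mu_a=1$ for $a\neq1$. Multiply $Q[E]$ on the slice by $\mu_a\lambda_E$, where $\lambda_E=1/(1+\varepsilon\pi)$. This preserves the sum over $a$. For $\varepsilon$ near zero, the span of these $\lambda_E$ contains all powers of $\pi$, and hence all functions of $x_{H\cap\bar E}$.

*(iii) The set $O$.* Extend $x^*$ arbitrarily to all features in $N$. For $v\in O$, let $K_v^*$ output $x_v^*$ if all its observed parents agree with $x^*$, and a fixed other value otherwise. These parents are features, since $O$ does not touch $A$. Replace $K_v$ by $(1-\varepsilon)K_v+\varepsilon K_v^*$ for all $v\in O$. The resulting $\omega_\varepsilon$ is a polynomial in $\varepsilon$, and we claim that

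$$\omega_1=\mathbb 1[x_{H\cap\bar O}=x^*_{H\cap\bar O}].$$

If the indicator is 1, every vertex of $O$ outputs its value in $x^*$, so $\omega_1=1$. Otherwise some $v\in O$ outputs a different value. If $v\notin B$, it has a child in $N$, and that child lies in $O$ because $\bar D\cup\bar F\subseteq B$. The child also outputs a different value. This chain ends at a vertex of $O\cap B$, whose output conflicts with the slice. So $\omega_1=0$.

The function $\omega_1$ lies in the span of the $\omega_\varepsilon$ with small $\varepsilon\geq0$. Varying $x_H^*$, the attainable functions $\omega'$ therefore span all functions of $x_{H\cap\bar O}$.

These changes involve disjoint sets of mechanisms, so they can be made together. They replace $w_a$ by $\mu_a\lambda w_a$, where $\lambda=\prod_E\lambda_E$, and $\omega$ by $\omega'$. Here $\mu_a=1$ for all $a$ unless $A\in F$, and in that case contrasts on $D$ have no constraint on their sum over $a$. So $(q_a/\mu_a)_a$ is an invisible contrast in the new model. By (4), its effect is

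$$\sum_{x_H}q_a\,w_a\,\lambda\,\omega'.$$

Every vertex of $H$ has a child in $N\setminus D=F\cup O$. Hence the products $\lambda\omega'$ span all functions of $x_H$, however small the changes are. Since $q_aw_a\ne0$ for some $a$, some effect is nonzero.

This proves $\Gamma\neq0$ generically, and finishes the case $|I|=2$.

**Step 3: the exceptional case.** Now $|I|=3$, and $F$ is a nonempty set of features with at least three values each. For $j=1,2$, let $\Gamma_j$ be the space of effects for a slice that gives every vertex of $F$ the value $j$. Both spaces are generically nonzero, and $\dim(\Gamma_1+\Gamma_2)$ is generically constant. Suppose this dimension is 1.

Fix hidden state spaces large enough that, for almost all parameters, $\Gamma_1=\Gamma_2$ is a line. Consider the open set of parameters with $K_v(i\mid\cdot)<1/r_v$ for all $v\in F$ and $i<r_v$. On this set, cyclically permute the labels of $I$ in the argument $a$ of the entries $K_v(1\mid\cdot)$, $v\in F$. Let $K_v(r_v\mid\cdot)$ absorb the change.

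This is a volume-preserving bijection. By (4), it permutes the coordinates of $\Gamma_1$ and leaves $\Gamma_2$ unchanged. So for almost all parameters in the set, the line $\Gamma_1$ is invariant under a 3-cycle. But a 3-cycle rotates the plane of zero-sum vectors on $I$ by $120^\circ$ and fixes no line. Hence $\Gamma_1+\Gamma_2$ is the whole plane. □

Lemmas C.1 and C.2 give (3). Every $P$ arises from some overlapping model, because $S$ has no children. So fairness is not measurable. □

### C.3 Including a set of features in the target

Let $N$ also contain $T$ and its observed ancestors. Appendix B and Lemma C.1 use only that $N$ is ancestral and contains $A$ and $S$. Appendix B recovers all of $Q[N]$, which proves sufficiency.

For necessity, it is enough to find one nonzero change in the law of $(A,T,S)$ arbitrarily close to any generic model. Take $q$ from Step 1, and choose $x_H^*$ at which it is nonzero. In Step 2, evaluate at $x_T=x_T^*$ instead of summing over $T$. Vertices of $H\setminus T$ still have a child in $F\cup O$, and the chain in (iii) now ends in $O\cap(B\cup T)$. So the products $\lambda\omega'$ span all functions of $x_{H\setminus T}$, and some change is nonzero. □

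## D Proof of Theorem 3.3

Let $X=\{X_1,\dots,X_m\}$ and $X^+=X\cup\{X_0\}$. Let $\Lambda$ be an undirected graph on $X\cup\{S\}$. Build $G$ with features $Y$, $X^+$ and $\hat A$ as follows.

- The directed edges are $Y\to X_0$, $X_0\to X_i$ for $i\ge1$, $\hat A\to S$, and edges into $\hat A$ from $A$, $Y$ and all of $X^+$.
- The edges $\leftrightarrow$ are $A\leftrightarrow S$, $A\leftrightarrow X_i$ for $i\ge0$, and the edges of $\Lambda$. Each has its own hidden variable.

Then $D=X^+\cup\{A,S\}$ and $B=N=V\cup\{S\}$. The graph is exceptional and satisfies none of (C1)–(C3). Let $\mathcal C$ be the family of nonempty $C\subseteq X$ for which $C\cup\{S\}$ is connected, and put

$$d=1+r_{X_0}\sum_{C\in\mathcal C}\prod_{v\in C}(r_v-1).$$

**Lemma D.1.** *For $k=2$, fairness is measurable in $G$ if and only if $r_Y>d$.*

*Proof.* Every function of $x_X$ has a unique expansion

$$\sum_{C\subseteq X}\tau_C\,Q[X\setminus C],\tag{5}$$

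where $\tau_C$ is a function of $x_C$ that sums to zero in each coordinate. Other variables are treated as parameters. Indeed, summing (5) over $x_{X\setminus R}$ gives $\sum_{C\subseteq R}\tau_CQ[R\setminus C]$. This determines the $\tau_R$ inductively, and a dimension count gives existence.

Let $L$ be the space of functions of $x_{X^+}$ for which $\tau_\emptyset$ is constant and $\tau_C=0$ for all nonempty $C\notin\mathcal C$. It has dimension $d$. By (F3), it has a basis that is rational in $P$.

**Step 1: constraints on a difference of models.** Take two models with the same $P$. Let $q$ and $c$ be the differences of their factors $Q[D]$ and $Q[X\cup\{S\}]$, evaluated on a fixed set of scores. We claim that

$$\sum_aq=Q[X_0]\,c\ \text{ with } c(\cdot,\hat a)\in L\text{ for all }\hat a,\qquad \sum_{x_{X^+}}q\ \text{ does not depend on }y.\tag{6}$$

Apart from membership in $L$, this follows from (F1) and (F2).

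Expand $c$ as in (5). The term $\tau_\emptyset$ is the difference of the factors $Q[S]$, so it depends only on $\hat a$. Let $R\notin\mathcal C$ be nonempty, and let $R'\cup\{S\}$ be the district of $S$ in $R\cup\{S\}$. By (F1), the sum of $c$ over $x_{X\setminus R}$ equals

$$Q[R\setminus R']\sum_{C\subseteq R'}\tau_CQ[R'\setminus C]=\sum_{C\subseteq R'}\tau_CQ[R\setminus C].$$

Uniqueness of the expansion on $R$ gives $\tau_R=0$.

**Step 2: every solution of (6) can be realized.** By Lemmas A.1 and A.2, in an overlapping model we can add to $Q[D]$ a small multiple of $\sigma$ times any sum of terms $\tau\,Q[D\setminus C]$. Here $C\subseteq D$ is connected and contains $S$, and $\tau$ is a contrast on $C$. We write a solution $q$ of (6) as such a sum.

First subtract the terms $\tau_CQ[D\setminus(C\cup\{S\})]$, where the $\tau_C$ come from the expansion of $c$. The remainder $q'$ sums to zero over $a$ and still satisfies the second part of (6). Put $g=\sum_{x_X}q'$ and $g_0=\sum_{x_{X_0}}g$. Then $g_0$ is a contrast on $\{A,S\}$, and $g-g_0Q[X_0]$ is a contrast on $\{A,S,X_0\}$.

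Next subtract $g_0Q[X^+]$ and $(g-g_0Q[X_0])Q[X]$. What remains sums to zero over $a$, and also over $x_X$. In its expansion (5), the term $\tau_\emptyset$ vanishes and every $\tau_C$ sums to zero over $a$. So each $\tau_C$ is a contrast on the connected set $C\cup\{A,S,X_0\}$, whose complement in $D$ is $X\setminus C$. This completes the decomposition.

**Step 3: counting equations.** Let $w_a=P(\hat a\mid a,x_{X^+},y)$. Generically $w_1\ne w_2$ everywhere, and we put $\kappa=w_2/(w_2-w_1)$. The marginal $Q(Z,S)$ is preserved exactly when $w_1q_1+w_2q_2=0$. With the first part of (6), this says

$$q_1=Q[X_0]\,c\,\kappa,\qquad q_2=Q[X_0]\,c\,(1-\kappa).$$

The sum of $Q[X_0]c$ over $x_{X^+}$ is $\tau_\emptyset$, which does not depend on $y$. So the second part of (6) reduces to the condition that

$$\sum_{x_{X^+}}Q[X_0]\,\kappa\,c\quad\text{does not depend on }y.$$

For each $\hat a$, these are $r_Y-1$ linear equations on $L$. At a fixed $\hat a$, the values $\kappa(x_{X^+},y)$ can be varied independently without changing $L$ or $Q[X_0]$. The generic rank of the system is therefore $\min(d,r_Y-1)$.

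If $r_Y>d$, then generically $c=0$ and $q=0$, so fairness is measurable.

If $r_Y\le d$, start from any generic model and take a nonzero solution supported on one value $\hat a$. At that value, multiply both $w_1$ and $w_2$ by a function $\lambda(x_{X^+},y)$ close to 1. Let another value of $\hat A$ absorb the change. At $\hat a$, this leaves $\kappa$ and hence the solution $q$ unchanged. The effect on group 1 becomes $\sum_{x_{X^+},y} P(y)\lambda w_1q_1$, which is nonzero for a suitable $\lambda$. By Step 2, fairness is not measurable. □

For part (a) of the theorem, take $m=0$, so that $d=1$. For part (b), take $m=1$ with $S$ adjacent to $X_1$ in $\Lambda$. Then fairness is measurable exactly when $r_Y>1+r_{X_0}(r_{X_1}-1)$.

For part (c), give every $X_i$ exactly $r=2^{m+1}+1$ values. Then (1) holds for every $r_Y$. Since $d\le 1+r^{m+1}$, binary search over $r_Y$ finds $d$ with polynomially many measurability queries. The digits of $(d-1)/r$ in base $r-1$ count the members of $\mathcal C$ by size.

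We can thus count the connected induced subgraphs of $\Lambda$ that contain a given vertex. Deleting vertices one at a time, we can count all its connected induced subgraphs. That counting problem is #P-complete [17]. □
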